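\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\!\top}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bd}{\bm{d}}
\newcommand{\dbar}{\bar{\bm{d}}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Vm}{\bm{V}}
\newcommand{\Mm}{\bm{M}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
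\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The critical number of sample moments in polynomial estimation of signal parameters
under heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of polynomial estimators usually stops at the last population moment that exists,
although sample moments exist to every order. We determine how many sample moments are needed to
hold the Fisher information of $n$ independent observations, whatever estimator is applied to
them. Let $a_n$ be the least $a\ge\log n$ with $n\Pp(|\veps|>a)\le a$. For every law on the line
and every regular model through it, the first $S$ sample moments retain asymptotically all the
information if $S/a_n\to\infty$. For densities with regular two-sided tails that satisfy Krein's
condition, this growth is also necessary, unless the score is an entire function of exponential
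type. If the density is of order $(1+|x|)^{-1-\nu}$, then $a_n\asymp n^{1/(1+\nu)}$, and $o(a_n)$
moments hold, to first order, no more information than those of order below $\nu/2$. For the center
of a Cauchy law, the retained share tends to zero exactly when $S/\sqrt n\to0$ and to one exactly
when $S/\sqrt n\to\infty$. We also give a feasible polynomial estimator for a smooth signal in a
fixed design. From a discretized root-$n$ preliminary estimate, and with $a_n\ll S\ll n$, it is
semiparametrically efficient for every noise density with finite Fisher information. Within the
finite-variance laws of this class, degree $n^{1/3}$ always suffices, and the exponent cannot be
lowered.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem}

The polynomial maximization method estimates signal parameters from finitely many moments. It is
guided by the expectation that more moments bring the estimator closer to maximum likelihood
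\citep{kunchenko,zab-survey}. If population moments are meant, heavy tails put an early end to this
process. Student's law with three degrees of freedom has only two of them, and the Cauchy law, which
\citet{fisher} used against the method of moments, has none. Sample moments behave differently. They
are always finite, and the first $n$ of them determine the unordered sample. All the information is
therefore recovered somewhere between the first and the $n$th sample moment. We ask where.

Our starting point is the comparison of known and estimated moments by \citet{zab-rank}. For a fixed
basis, that paper shows that estimation of the moments adds a term of rank at most one to the
covariance of the oracle, which knows them. The oracle is thus the ceiling of that analysis. Here the
number of moments grows with $n$, their population counterparts need not exist, and the lower bounds
apply to all estimators built from them.

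The answer is the number
\begin{equation}\label{eq:an}
a_n=\min\{a\ge\log n:\ n\,\Pp(|\veps|>a)\le a\}.
\end{equation}
By Theorem~\ref{thm:main}, $S\gg a_n$ moments suffice for every noise law. Under
Assumption~\ref{ass:tail}, which describes regular heavy tails, $O(a_n)$ moments lose a fixed share
of the information unless the score is entire of exponential type. The picture is most complete for a
density $f\asymp(1+|x|)^{-1-\nu}$ with finite Fisher information $I$ for location. Let $S_\nu$ be the
largest integer below $\nu/2$, and let $\kappa_{S_\nu}$ be the information used by the oracle
polynomial estimator of that degree. Then
\[
\frac{\text{information in the first $S$ sample moments}}{\text{information in the sample}}
\ \longrightarrow\
\begin{cases}
\kappa_{S_\nu}/I, & S_\nu\le S=o\bigl(n^{1/(1+\nu)}\bigr),\\[2pt]
1, & S/n^{1/(1+\nu)}\to\infty .
\end{cases}
\]
Below the threshold, no use of the higher sample moments improves on the oracle to first order.
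Above it, sample moments achieve what population moments cannot.

The upper level can be reached without knowing the noise. In the feasible polynomial scheme we replace
the derivative in the weights by a difference quotient. Theorem~\ref{thm:feasible} shows that one
step from a discretized root-$n$ estimate is then semiparametrically efficient if $a_n\ll S\ll n$.
Finite Fisher information is the only condition on the common density of the independent errors.

\begin{remark}[Ordinary powers]
The moments studied here are those of the ordinary powers $1,x,x^2,\dots$, the classical basis of the
method. No threshold is claimed for the fractional bases of \citet{zab-rank}.
\end{remark}

\subsection{Related results}

We discuss in turn the efficiency of moment methods, the information in a sum, adaptive estimation,
and the origin of the tools in the proofs.

\subsubsection{Efficiency of moment methods}
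The information available to a finite linear space of estimating functions is the squared norm of the
projection of the score on that space \citep{kagan}. \citet{newey} obtains adaptive regression
estimators from a slowly growing number of moment restrictions. Arguments of this kind need
square-integrable basis functions whose span is dense. For powers they are unavailable when only
finitely many moments exist, and also when $\int(1+x^2)^{-1}\log f>-\infty$, which is Krein's
condition \citep{akhiezer}. The usual response is to change the basis, for example to trigonometric
functions \citep{feuerverger,zab-ecf}. We keep the powers and show that sufficiently many of them
determine the trigonometric sums.

\subsubsection{Information in a sum}
For $S=1$ and a location parameter, our quantity is the Fisher information of the sample mean. Its
limit was studied by \citet{johnson} under finite variance and by \citet{bobkov} in stable domains of
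attraction. For larger $S$ the vector of power sums has growing dimension, and most of its coordinates
are dominated by a few extreme observations. We know of no earlier result that identifies the number
of sample moments needed for asymptotic sufficiency under heavy tails.

\subsubsection{Adaptive estimation}
Efficient estimation with an unknown error density goes back to \citet{stone} and \citet{bickel}. The
bound attained in Theorem~\ref{thm:feasible} is the classical one, as is Le Cam's device of
discretizing the preliminary estimate. What is new is that a polynomial score attains the bound
without a moment condition. Weights computed from derivatives amount to the score estimator of
\citet{cox}. Our difference quotient is a two-point form of denoising score matching \citep{vincent}.

\subsubsection{Tools}
The proof of sufficiency uses the polynomial identity behind the Weyl discs of the moment problem
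\citep{akhiezer}. The proof of necessity bounds the information in a statistic by means of a vector
field, as \citet{artstein} did for linear statistics. Splitting off a smooth component of a law before
integrating by parts is also established practice \citep{bally}. Our sampling inequality adapts the
local arguments of \citet{coppersmith} and \citet{kovrijkine} to random nodes, and the rapidly
decreasing band-limited function is that of \citet{ingham}. The main new construction is a vector field
that preserves all $S$ power sums exactly and whose divergence remains controlled when $S$ has the
critical order.

\section{Model, noise, moments and notation}\label{sec:model}

The errors $\veps_1,\dots,\veps_n$ are independent copies of a real random variable $\veps$. We write
$L^2$ for the square-integrable functions of $\veps$ and $\nrm{g}^2=\E g(\veps)^2$. The norm of
$L^2(\R,dx)$ is $\nrm{\cdot}_2$, the Euclidean norm is $|\cdot|$, and the operator and Frobenius norms
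are $\nrm{\cdot}_{\mathrm{op}}$ and $\nrm{\cdot}_F$. For $g\in L^2$ put
\begin{equation}\label{eq:J}
\Mm_S=\Bigl(\sum_{i=1}^n\veps_i^k\Bigr)_{k=1}^S,\qquad
Z_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\bigl[g(\veps_i)-\E g(\veps)\bigr],\qquad
J_{n,S}(g)=\Var\E\bigl[Z_n(g)\mid\Mm_S\bigr].
\end{equation}
A model is called regular if it is differentiable in quadratic mean. If its score at the law of
$\veps$ is $g$, the model induced by a statistic is again regular, and its score is the conditional
expectation of $\sum_ig(\veps_i)$ \citep{lecam}. Thus $nJ_{n,S}(g)$ is the Fisher information in the
first $S$ sample moments, out of a total of $n\nrm g^2$.

Clearly $J_{n,S}$ is nondecreasing in $S$. Conditional expectation is an orthogonal projection, so
\begin{equation}\label{eq:semi}
J_{n,S}(g)^{1/2}\quad\text{and}\quad\bigl[\Var g(\veps)-J_{n,S}(g)\bigr]^{1/2}
\quad\text{are seminorms in $g$, each at most }\nrm g .
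\end{equation}
Definition~\eqref{eq:an} gives $a_n=o(n)$ for every law, and $a_n=o(n^{1/(1+\nu)})$ if
$\E|\veps|^\nu<\infty$. It also gives $a_n\le(n/n')\,a_{n'}$ for $3\le n'\le n$.

The signal model is
\begin{equation}\label{eq:model}
y_i=r_i(\bth_0)+\veps_i,\qquad r_i(\bth)=r(t_i;\bth),\qquad \bth\in\R^p,
\end{equation}
with deterministic nodes $t_i$. Following \citet{zab-rank}, let $\bd_i$ be the gradient of $r_i$ at
$\bth_0$, $\dbar_n$ its average, and $\Qm_n=n^{-1}\sum_i\bd_i\bd_i\T$. We call the design
\emph{replicated} if the $t_i$ run through a fixed finite set and each node has a positive limiting
frequency. Examples are the location model, the two-sample model and repeated records of one signal.
In a replicated design, every sum $\sum_iw(t_i)[y_i-r_i(\bth)]^k$ with $k\le S$ is a function of the
first $S$ sample moments at each node.

\subsection{Regularity conditions}

The first assumption is used only in statements about the signal model.

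\begin{assumption}\label{ass:signal}
\begin{enumerate}
\item The point $\bth_0$ is interior. In a neighborhood of it the $r_i$ are twice continuously
differentiable, with first and second derivatives bounded uniformly in $i$ and $n$.
\item $\Qm_n\to\Qm>0$ and $\dbar_n\to\dbar$.
\item The noise has an absolutely continuous density $f$, and $\psi=-f'/f$ satisfies
$I=\nrm\psi^2<\infty$.
\end{enumerate}
\end{assumption}

The second is used only to show that information is lost.

\begin{assumption}\label{ass:tail}
The noise has a density with $c\,e^{-U(x)}\le f(x)\le Ce^{-U(cx)}$ for some $c,C>0$, where:
\begin{enumerate}
\item $U$ is even, twice continuously differentiable and nondecreasing on $[0,\infty)$, and $U'$ and
$U''$ are bounded;
\item $xU'(x)\ge1+\nu_0$ for some $\nu_0>0$ and all large $x$;
\item $\int_1^\infty U(x)x^{-2}\,dx<\infty$ (Krein's condition).
\end{enumerate}
\end{assumption}

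Assumption~\ref{ass:tail} asks for no smoothness of $f$ itself. It holds with
$U(x)=\frac{1+\nu}2\log(1+x^2)$ when
\begin{equation}\label{eq:power}
f(x)\asymp(1+|x|)^{-1-\nu},\qquad \nu>0,
\end{equation}
which covers the Student and the non-Gaussian symmetric stable laws. Under~\eqref{eq:power},
$a_n\asymp n^{1/(1+\nu)}$, and the polynomials in $L^2$ are those of degree at most
$S_\nu=\lceil\nu/2\rceil-1$.

An entire function $g$ has \emph{exponential type} at most $\Omega$ if
$\log|g(z)|\le(\Omega+o(1))|z|$ as $|z|\to\infty$. An element of $L^2$ is called entire if it has an
entire version. We use the following consequence of the Phragm\'en--Lindel\"of principle
\citep[Chap.~6]{boas}: an entire function of type zero that is bounded by a polynomial on $\R$ is a
polynomial.

\section{The oracle estimator and its information}\label{sec:oracle}

Let $\bphi(x)=(1,x,\dots,x^S)\T$, and suppose for this section that $\E\veps^{2S}<\infty$. The oracle
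knows $\bm F=\E\bphi\bphi\T$ and $\bm b=\E\bphi'$ and uses the score $\bphi\T\bm F^{-1}\bm b$. Its
asymptotic covariance is $\Qm^{-1}/\kappa_S$, where $\kappa_S=\bm b\T\bm F^{-1}\bm b$.

Let $\Pi_S$ be the projection of $L^2$ on the polynomials of degree at most $S$. Under
Assumption~\ref{ass:signal}, integration by parts gives $\bm b=\E\bphi\psi$, and hence
\[
\kappa_S=\nrm{\Pi_S\psi}^2,\qquad \kappa_0=0,\qquad \kappa_1=1/c_2,\quad c_2=\Var\veps .
\]
For centered $g$, the variable $Z_n(\Pi_Sg)$ is a function of $\Mm_S$ and is uncorrelated with
$Z_n(g-\Pi_Sg)$. Therefore
\begin{equation}\label{eq:oracle}
J_{n,S}(g)\ge\nrm{\Pi_Sg}^2 .
\end{equation}
The oracle information is the part of $J_{n,S}(\psi)$ reached by linear functions of the moments.
The question is how much the nonlinear functions add.

\section{The feasible scheme with difference quotients}\label{sec:feasible}

Let $\bm D_i(\bth)$ be the gradient of $r_i$ at $\bth$ minus its average over $i$, and let
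$\Vm_n(\bth)=n^{-1}\sum_i\bm D_i(\bth)\bm D_i(\bth)\T$. Then
$\Vm_n(\bth_0)\to\Vm=\Qm-\dbar\dbar\T$. Given a degree $S$ and a step $\sigma>0$, the scheme is as
follows.
\begin{enumerate}
\item Take a $\sqrt n$-consistent estimate $\tilde\bth$, rounded to the grid $n^{-1/2}\mathbb Z^p$,
and form the residuals $e_i=y_i-r_i(\tilde\bth)$.
\item With sums running over $i\le n$ and $s=\pm1$, compute
\[
\hat{\bm F}=\frac1{2n}\sum_{i,s}\bphi(e_i+s\sigma)\bphi(e_i+s\sigma)\T,\qquad
\hat{\bm b}=\frac1n\sum_i\frac{\bphi(e_i+\sigma)-\bphi(e_i-\sigma)}{2\sigma}.
\]
\item Put $\hat\psi=\bphi\T\hat{\bm F}^{+}\hat{\bm b}$ and
$\hat\kappa=\hat{\bm b}\T\hat{\bm F}^{+}\hat{\bm b}$, where $+$ denotes the Moore--Penrose inverse.
\item Make one refinement step, omitted if the matrix is singular:
\begin{equation}\label{eq:step}
\hat\bth=\tilde\bth+\bigl[\hat\kappa\,\Vm_n(\tilde\bth)\bigr]^{-1}
\frac1{2n}\sum_{i,s}\bm D_i(\tilde\bth)\,\hat\psi(e_i+s\sigma).
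\end{equation}
\end{enumerate}
No residual is trimmed, and the sample is not split. By the binomial formula, steps 2--4 use only the
sums $\sum_ie_i^k$ for $k\le2S$ and $\sum_i\bm D_i(\tilde\bth)e_i^k$ for $k\le S$.

\section{Main result}\label{sec:main}

\subsection{What the moments determine}

The first lemma is deterministic. It shows that each distant observation costs a bounded number of
moments, however far away it lies.

\begin{lemma}\label{lem:ecf}
Let $\mu$ be a probability measure whose support has $k$ points outside $[-a,a]$. Let $\mu'$ be a
probability measure with the same moments through order $2m$, where $m>2k$. Then for all real
$\omega$,
\[
\Bigl|\int e^{\mathrm i\omega x}\,d(\mu-\mu')(x)\Bigr|\le2\,e^{3a|\omega|}\,9^{-(m-2k)} .
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_k$ be the outer points. Put $y=3a$ and, for $z=t+\mathrm iy$,
\[
q(x)=\Bigl(\frac xz\Bigr)^{m-k}\prod_{j=1}^k\frac{x-x_j}{z-x_j}.
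\]
For $|x|\le a$, each factor of the product has modulus at most $1+|x-z|/y\le|z|/a$. Hence
$|q|\le(a/|z|)^{m-2k}$ on the support of $\mu$. Since $q(z)=1$, the function $(1-q(x)^2)/(x-z)$ is a
polynomial of degree below $2m$. On the real line, $|q|^2$ is a polynomial of degree $2m$. Each of the
two has the same integral under $\mu$ and $\mu'$, so
\[
\Bigl|\int\frac{d(\mu-\mu')}{x-z}\Bigr|=\Bigl|\int\frac{q^2\,d(\mu-\mu')}{x-z}\Bigr|
\le\frac2y\int|q|^2d\mu\le9^{-(m-2k)}\frac{2y}{t^2+y^2}.
\]
As a function of $t$, the imaginary part of the first integral, divided by $\pi$, is the convolution of
$\mu-\mu'$ with the Cauchy density of scale $y$. By the last display its $L^1$ norm is at most
$2\cdot9^{-(m-2k)}$. Its Fourier transform is $e^{-y|\omega|}$ times that of $\mu-\mu'$.
\end{proof}

\subsection{What the moments do not detect}

Under Assumption~\ref{ass:tail}, let $\mathcal D_\Omega$ be the linear space of real $C^1$ functions
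$\phi$ such that $(|\phi|+|\phi'|)e^{U}$ is bounded and the Fourier transform of $\phi$ vanishes on
$(-2\Omega,2\Omega)$. The functions $\phi'/f$ are bounded and centered. They are the scores of
perturbations of $f$ that contain no low frequencies.

\begin{lemma}\label{lem:blind}
Let Assumption~\ref{ass:tail} hold. For each $A>0$ there is $\Omega(A)\in(0,\infty)$, with
$\Omega(A)\to0$ as $A\to0$, such that if $S_n\le Aa_n$ for large $n$, then
\[
J_{n,S_n}(\phi'/f)\to0\qquad\text{for every }\phi\in\mathcal D_{\Omega(A)} .
\]
\end{lemma}

Appendices~\ref{app:sampling} and~\ref{app:blind} contain the proof, whose idea is the following.
Moving each observation with velocity $\phi/f$ changes the density at the rate $-\phi'$. We correct
these velocities so that all $S$ power sums stay exactly constant. The weighted divergence of the
corrected field then has conditional mean zero given $\Mm_S$. Because $\phi$ has no low frequencies,
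the correction only has to cancel a sampling fluctuation in $S$ dimensions. Its contribution to the
variance is $S$ times a small power of $n$, which is $o(n)$.

The next lemma identifies what is left. Let $\mathcal N_\Omega$ be the orthogonal complement in $L^2$ of
$\{\phi'/f:\phi\in\mathcal D_\Omega\}$. These closed subspaces increase with $\Omega$.

\begin{lemma}\label{lem:entire}
Under Assumption~\ref{ass:tail}, every element of $\mathcal N_\Omega$ is entire of exponential type at
most $24\Omega$.
\end{lemma}

The proof is in Appendix~\ref{app:entire}.

\subsection{The threshold theorem}

\begin{theorem}\label{thm:main}
Let $g\in L^2$ be centered, and let $S_n$ be a sequence of positive integers.
\begin{enumerate}
\item For every noise law, $S_n/a_n\to\infty$ implies $J_{n,S_n}(g)\to\nrm g^2$.
\item Under Assumption~\ref{ass:tail}, $S_n=O(a_n)$ implies $\limsup_nJ_{n,S_n}(g)<\nrm g^2$, unless
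$g$ is entire of exponential type. If $S_n=o(a_n)$, the same conclusion holds unless $g$ is entire of
type zero.
\item Under~\eqref{eq:power}, $S_\nu\le S_n=o(n^{1/(1+\nu)})$ implies
$J_{n,S_n}(g)\to\nrm{\Pi_{S_\nu}g}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $g_0(x)=\cos(\omega x+\vartheta)$. Given $\Mm_S$, draw a second sample
independently from the conditional law of the first, and let $Z'_n(g_0)$ be the corresponding sum.
Then
\[
\Var g_0(\veps)-J_{n,S}(g_0)=\tfrac12\,\E\bigl[Z_n(g_0)-Z'_n(g_0)\bigr]^2 .
\]
The two empirical measures share $S$ moments. By~\eqref{eq:an} and Chebyshev's inequality, with
probability tending to one the first has at most $2a_n$ points outside $[-a_n,a_n]$. On this event
Lemma~\ref{lem:ecf} gives
\[
|Z_n(g_0)-Z_n'(g_0)|\le2\sqrt n\,e^{3a_n|\omega|}\,9^{\,4a_n-\lfloor S_n/2\rfloor}\to0,
\]
because $S_n/a_n\to\infty$ and $a_n\ge\log n$. Both sums have bounded fourth moments, so their
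difference tends to zero in mean square. The functions $g_0$ span a dense subspace of $L^2$, and
\eqref{eq:semi} extends the conclusion to $g$.

\emph{Part 2.} Suppose that $S_n\le Aa_n$ for large $n$. Let $P_\Omega$ be the projection on
$\mathcal N_\Omega$, with $\Omega=\Omega(A)$. The function $g-P_\Omega g$ is an $L^2$ limit of functions
$\phi'/f$ with $\phi\in\mathcal D_\Omega$. Lemma~\ref{lem:blind} and~\eqref{eq:semi} give
$J_{n,S_n}(g-P_\Omega g)\to0$, and so
\begin{equation}\label{eq:upper}
\limsup_nJ_{n,S_n}(g)\le\nrm{P_\Omega g}^2 .
\end{equation}
The right side is below $\nrm g^2$ unless $g\in\mathcal N_\Omega$, in which case $g$ is entire of
exponential type by Lemma~\ref{lem:entire}. If $S_n=o(a_n)$, we may let $A\to0$. The projections
converge strongly to the projection $P_0$ on $\mathcal N_0=\bigcap_{\Omega>0}\mathcal N_\Omega$, so
\eqref{eq:upper} holds with $P_0$. All elements of $\mathcal N_0$ have type zero.

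\emph{Part 3.} Let $g_1\in\mathcal N_0$. Its primitive has type zero. By the Cauchy--Schwarz inequality
and~\eqref{eq:power}, the primitive is bounded by a polynomial on $\R$. Hence $g_1$ is a polynomial,
and its degree is at most $S_\nu$ because it lies in $L^2$. Thus $\nrm{P_0g}\le\nrm{\Pi_{S_\nu}g}$.
The matching lower bound is~\eqref{eq:oracle} at degree $S_\nu$, together with monotonicity in $S$.
\end{proof}

\begin{remark}[The exceptional scores]\label{rem:exception}
Under Assumptions~\ref{ass:signal} and~\ref{ass:tail}, the location score $\psi$ never has type zero.
Otherwise $\log f$ would have type zero and be $o(|x|)$ on $\R$, since Krein's condition forces
$U(x)=o(|x|)$. It would then be constant. More generally, $\psi$ is entire only if $f$ extends to an
entire function without zeros, and by Hadamard's theorem this extension must have infinite order.
That rules out the Student laws, the non-Gaussian symmetric stable laws and the exponential power
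laws with exponent below one.
\end{remark}

\subsection{Attainment by the feasible scheme}

\begin{theorem}\label{thm:feasible}
Let Assumption~\ref{ass:signal} hold with $\Vm>0$, and let $\tilde\bth$ be as in
Section~\ref{sec:feasible}. Suppose that
\begin{equation}\label{eq:tuning}
S_n/a_n\to\infty,\qquad \sigma_n\to0,\qquad S_n/(n\sigma_n^2)\to0 .
\end{equation}
Then $\hat\kappa\to I$ in probability, and
\[
\sqrt n\,(\hat\bth-\bth_0)=(I\Vm)^{-1}\frac1{\sqrt n}\sum_{i=1}^n(\bd_i-\dbar_n)\,\psi(\veps_i)+o_p(1).
\]
The limit law is centered normal with covariance
\begin{equation}\label{eq:cov}
(I\Vm)^{-1}=\frac{\Qm^{-1}}I+\frac{\Qm^{-1}\dbar\dbar\T\Qm^{-1}}{I\,(1-\dbar\T\Qm^{-1}\dbar)} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:feasible}. It writes $\hat\psi$ as a least-squares fit to bounded
responses. The mean square of the random error of this fit is at most $(S+1)/(n\sigma^2)$, whatever
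the noise law and however ill-conditioned $\hat{\bm F}$ may be.

Conditions~\eqref{eq:tuning} hold for any $a_n\ll S_n\ll n$ with $\sigma_n=(S_n/n)^{1/4}$. Such degrees
exist for every law. The single choice $S_n=\lceil n/\log n\rceil$ serves all laws with
$\E\log(1+|\veps|)<\infty$.

\subsection{Consequences}

\begin{corollary}[Center of a Cauchy law]\label{cor:cauchy}
For Cauchy noise, $J_{n,S_n}(\psi)/I$ tends to zero if and only if $S_n/\sqrt n\to0$, and to one if and
only if $S_n/\sqrt n\to\infty$.
\end{corollary}

\begin{proof}
Here $a_n\asymp\sqrt n$, $S_\nu=0$, and $\psi(x)=2x/(1+x^2)$ is not entire. In view of
Theorem~\ref{thm:main} and monotonicity in $S$, it remains to show that $\liminf_nJ_{n,S}(\psi)>0$ for
$S=\lceil A\sqrt n\rceil$ and any $A>0$. Choose $K$ so large that, with probability tending to one, at
most $S/8$ errors exceed $a=K\sqrt n$ in modulus. Choose $\omega>0$ with $3K\omega\le A/4$. The bound in
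Lemma~\ref{lem:ecf} is then $O((e/9)^{S/4})$. As in Part~1 of the theorem,
$Z_n(g_0)-\E[Z_n(g_0)\mid\Mm_S]\to0$ in mean square for $g_0(x)=\sin\omega x$. The covariance of
$Z_n(g_0)$ with $Z_n(\psi)$ is $\omega\,\E\cos\omega\veps=\omega e^{-\omega}$, which is positive.
\end{proof}

For estimators $\bm T_n$ and a vector $\bm c\ne\bm0$, define the local asymptotic risk
\[
\mathcal R(\bm c)=\lim_{B\to\infty}\liminf_{n\to\infty}\ \sup_{|\bth-\bth_0|\le B/\sqrt n}
n\,\E_{\bth}\bigl[\bm c\T(\bm T_n-\bth)\bigr]^2 .
\]

\begin{corollary}[A bound for all moment estimators]\label{cor:risk}
Let Assumptions~\ref{ass:signal} and~\ref{ass:tail} hold in a replicated design. Let $\bm T_n$ be any
function of the first $S_n$ sample moments at each node. It may depend on $f$ and on $\bth_0$.
\begin{enumerate}
\item If $S_n=o(a_n)$, or if $S_n=O(a_n)$ and $\psi$ is not entire of exponential type, then
$\mathcal R(\bm c)\ge(1+\delta)\,\bm c\T\Qm^{-1}\bm c/I$ for some $\delta>0$ that does not depend on
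the estimator.
\item If \eqref{eq:power} holds and $S_n=o(n^{1/(1+\nu)})$, then
$\mathcal R(\bm c)\ge\bm c\T\Qm^{-1}\bm c/\kappa_{S_\nu}$. For $\nu\le2$ this bound is infinite.
\end{enumerate}
\end{corollary}

\begin{proof}
Let node $j$ carry $n_j$ observations and have gradient $\bd_{(j)}(\bth)$. For each $\bth$, the first $S$
power sums of these observations and of their errors determine each other. The nodes are independent,
so the information matrix of the statistic is
$\sum_jn_jJ_{n_j,S}(\psi)\,\bd_{(j)}(\bth)\bd_{(j)}(\bth)\T$.

Put $\bar J=\limsup_n\max_jJ_{n_j,S_n}(\psi)$. Since $a_n=O(a_{n_j})$, Theorem~\ref{thm:main},
Remark~\ref{rem:exception} and monotonicity in $S$ give $\bar J<I$ in case~1 and
$\bar J\le\kappa_{S_\nu}$ in case~2. Apply the van Trees inequality for regular models
\citep{gassiat} on the line $\bth_0+t\Qm^{-1}\bm c$, with a smooth prior of width proportional to
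$B/\sqrt n$. With $v=\bm c\T\Qm^{-1}\bm c$, the lower limit in $\mathcal R(\bm c)$ is at least
$v^2/(\bar Jv+O(B^{-2}))$. Let $B\to\infty$.
\end{proof}

\begin{corollary}[Finite variance]\label{cor:third}
With $S_n=\lceil n^{1/3}\rceil$ and $\sigma_n=n^{-1/6}$, conditions~\eqref{eq:tuning} hold for every
noise law with finite variance. For each $\gamma<1/3$ there is a law with finite variance and
$1/c_2<I<\infty$ under which, in any replicated design satisfying Assumption~\ref{ass:signal}, every
estimator based on $O(n^\gamma)$ moments per node has $\mathcal R(\bm c)\ge c_2\,\bm c\T\Qm^{-1}\bm c$.
This is the asymptotic variance of least squares.
\end{corollary}

\begin{proof}
Finite variance gives $a_n=o(n^{1/3})$. For the second statement, take Student's law with $2<\nu<4$
and $\gamma<1/(1+\nu)$. Then $S_\nu=1$, and Corollary~\ref{cor:risk} applies with $\kappa_1=1/c_2$.
\end{proof}

\begin{remark}[A preliminary estimate from the moments]
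In a replicated design the whole scheme can be computed from $2S$ moments per node. In addition to the
conditions of Theorem~\ref{thm:feasible}, suppose that the parameter set is compact, that the signal
values $r_{(j)}(\bth)$ at the nodes are continuous, and that their differences identify $\bth$. Let
$\hat\mu_j$ be the Fourier transform of the $S$-point Gauss quadrature of the observations at node $j$.
By Lemma~\ref{lem:ecf}, it is within $o_p(n^{-1/2})$ of their empirical characteristic function on
$[-1,1]$. Minimize
\[
\sum_j\int_{-1}^1\bigl|\hat\mu_j(\omega)e^{-\mathrm i\omega r_{(j)}(\bth)}
-\hat\mu_1(\omega)e^{-\mathrm i\omega r_{(1)}(\bth)}\bigr|^2d\omega .
\]
The square root of this criterion is uniformly within $O_p(n^{-1/2})$ of its population version. By
identifiability, compactness and $\Vm>0$, that version is at least a constant times $|\bth-\bth_0|$.
The minimizer is therefore $\sqrt n$-consistent.
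\end{remark}

\subsection{Relation to the rank-one result}

For a fixed fractional basis with sensitivity $\kappa$, \citet{zab-rank} obtains the feasible covariance
$\Qm^{-1}/\kappa+(c_2-1/\kappa)\Qm^{-1}\dbar\dbar\T\Qm^{-1}$. Formula~\eqref{eq:cov} singles out the same
direction $\Qm^{-1}\dbar$. On the contrasts orthogonal to it, the oracle variance of a fixed basis is
replaced by the Cram\'er--Rao bound.

The coefficients of the rank-one terms differ because the models differ. That paper assumes
$\E\veps=0$. Here the mean may not exist, and the location of the noise is left free. A constant term
in the signal must accordingly be absorbed in the noise, as the condition $\Vm>0$ requires. Neither
statement contains the other.

\section{Consequence for the variance reduction factor}

For finite variance, the gain of the oracle over least squares is measured by the factor
$1/(c_2\kappa_S)$. Consider a replicated design under Assumption~\ref{ass:signal}
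and~\eqref{eq:power}. By Corollary~\ref{cor:risk}, no estimator based on $o(a_n)$ moments has a factor
below $1/(c_2\kappa_{S_\nu})$. Theorem~\ref{thm:feasible} lowers the factor to $1/(c_2I)$ on the
contrasts orthogonal to $\Qm^{-1}\dbar$. Table~\ref{tab:laws} lists the ratio $\kappa_{S_\nu}/I$ of the
two factors. With three degrees of freedom, for example, $o(n^{1/4})$ moments give no gain over least
squares, while passing that order halves the variance.

\begin{table}[ht]
\caption{Critical number of moments, and limiting share of the information for location when
$S\to\infty$ with $S=o(a_n)$. The share tends to one in every row when $S/a_n\to\infty$. The Student
entries use $c_2=\nu/(\nu-2)$ and $I=(\nu+1)/(\nu+3)$; for $\nu=7$, $c_2\kappa_3=26/25$}
\label{tab:laws}
\centering
\begin{tabular}{lcc}
\toprule
Noise law & Order of $a_n$ & Share below the threshold\\
\midrule
Cauchy & $n^{1/2}$ & $0$\\
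Symmetric stable, index $\alpha<2$ & $n^{1/(1+\alpha)}$ & $0$\\
Student, $\nu=3$ & $n^{1/4}$ & $1/2$\\
Student, $\nu=5$ & $n^{1/6}$ & $4/5$\\
Student, $\nu=7$ & $n^{1/8}$ & $13/14$\\
Exponential power, $1/2<\alpha<1$ & $(\log n)^{1/\alpha}$ & upper limit below $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Scope and limits}

\subsection{The class of noise laws}
Sufficiency holds for every law, but necessity needs a condition such as Krein's. If the polynomials
are dense in $L^2$, as they are for Gaussian noise, then \eqref{eq:oracle} shows that any
$S_n\to\infty$ is enough. Assumption~\ref{ass:tail} also excludes one-sided laws and tails of different
orders. For these we prove only the sufficient condition.

\subsection{The critical window}
The theorem identifies the order of the threshold. It does not give the limit of $J_{n,S}$ when $S/a_n$
tends to a positive constant. Corollary~\ref{cor:cauchy} shows that the share can then lie strictly
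between its two extreme values. Under~\eqref{eq:power} with $\nu\le2$, we also do not determine the best
rate of estimation from $o(a_n)$ moments.

\subsection{Design and computation}
Theorem~\ref{thm:feasible} covers general fixed designs, whereas Corollary~\ref{cor:risk} is stated for
replicated ones. Some restriction is unavoidable: if all nodes are distinct, the first moments at the
nodes are the data themselves. All statements treat the moments as exact real numbers. High powers of
heavy-tailed data require high numerical precision, and we make no claim about computing cost or
finite-sample performance.

\section{Discussion}

The two halves of the proof have a common interpretation. The first $S$ sample moments act as a
low-pass filter on the empirical distribution. A number of moments proportional to
$n\Pp(|\veps|>a)$ is spent on the observations outside $[-a,a]$. The others resolve frequencies up to
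the order $S/a$. A general score contains all frequencies, so efficiency requires both
$S\gtrsim n\Pp(|\veps|>a)$ and $S\gg a$. Balancing the two requirements gives~\eqref{eq:an}.

Below the threshold the pass band shrinks to the zero frequency. Under power tails, the only
square-integrable functions with that spectrum are the polynomials of degree below $\nu/2$. This is why
the oracle polynomial estimator, which is defined by optimizing over a small linear class, turns out to
be a bound for every use of a growing number of sample moments.

\section{Conclusions}

For every law on the line, the first $S$ sample moments retain asymptotically all Fisher information
once $S/a_n\to\infty$. For regular heavy tails, and scores that are not entire of exponential type, no
slower growth does so. Under power tails the information below the threshold is that of the oracle
polynomial estimator. Above the threshold, and with $S=o(n)$, one polynomial refinement of a discretized
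root-$n$ estimate is semiparametrically efficient for every noise density with finite Fisher
information.

\appendix

\section{Proofs}

\subsection{A sampling inequality}\label{app:sampling}

Let Assumption~\ref{ass:tail} hold. Let $f_0$ be the density proportional to $e^{-U}$, and fix
$\lambda\in(0,1)$ with $f\ge\lambda f_0$. For large $n$ define $\ell_n>0$ by $U(\ell_n)=\log n$.

Item~2 of the assumption says that $x^{1+\nu_0}e^{-U(x)}$ is eventually nonincreasing. Item~3 and
monotonicity give $U(x)/x\le\int_x^\infty U(t)t^{-2}dt\to0$. Hence, for fixed $\rho\in(0,1]$ and large
$n$,
\begin{equation}\label{eq:ell}
\log n=o(\ell_n),\qquad \ell_n=O\bigl(n^{1/(1+\nu_0)}\bigr),\qquad
ne^{-U(x)}\ge\rho^{-1-\nu_0}\quad\text{for }|x|\le\rho\ell_n .
\end{equation}
The two bounds on $f$ give $n\Pp(|\veps|>\ell_n/2)\ge c\ell_n$ and
$n\Pp(|\veps|>\ell_n/c)=O(\ell_n)$. Thus $a_n\asymp\ell_n$. By monotonicity in $S$, it is enough to prove
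Lemma~\ref{lem:blind} for $S=\lfloor A\ell_n\rfloor$, and we fix this value. Put
\begin{equation}\label{eq:par}
\beta=\frac{\nu_0}{4(1+\nu_0)},\qquad \Omega=C_0\max\bigl(A,A^{1+1/\nu_0}\bigr),
\end{equation}
where $C_0\ge5$ is chosen in Lemma~\ref{lem:sampling} and does not depend on $A$. From now on, constants
$C$ may depend on $A$ and $\phi$ but not on $n$.

Let $W(x)=\exp(-\Omega^2x^2/(8S))$ and $\mathcal V=\{qW:\ q\text{ a polynomial},\ \deg q\le S-1\}$. In the
variable $t=\Omega x/(2\sqrt S)$, this is the span of the first $S$ Hermite functions. On the span of
the first $k$ of them, the harmonic oscillator gives
$\nrm{tu}_2^2+\nrm{du/dt}_2^2\le(2k-1)\nrm u_2^2$. Differentiation raises $k$ by one. Returning to the
variable $x$, we obtain for $u\in\mathcal V$
\begin{equation}\label{eq:hermite}
\nrm{u^{(j)}}_2\le\Omega^j\nrm u_2\quad(j\le S),\qquad
\int_{|x|>4S/\Omega}u^2\,dx\le\tfrac12\nrm u_2^2 .
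\end{equation}

\begin{lemma}\label{lem:sampling}
The constant $C_0$ can be chosen so that the following holds for large $n$. If $\lambda n/2\le N\le n$
and $X_1,\dots,X_N$ are independent with density $f_0$, then with probability at least $1-n^{-2}$,
\[
\nrm u_2^2\le n^{4\beta/5}\sum_{i=1}^Nu(X_i)^2\qquad\text{for all }u\in\mathcal V .
\]
\end{lemma}

\begin{proof}
Put $\eta=1/(500\Omega)$, $m=\lceil(\beta/8)\log n\rceil$ and $\rho=5A/\Omega\le1$. Cover
$[-4S/\Omega,4S/\Omega]$ by adjacent blocks, each made of $4m$ cells of length $\eta$.
By~\eqref{eq:ell}, for large $n$ there are at most $n$ blocks and all lie in
$[-\rho\ell_n,\rho\ell_n]$. The expected number of points in each cell is then at least
\[
c_1\Omega^{\nu_0}A^{-1-\nu_0}\ge c_1C_0^{\nu_0}=:K,
\]
where $c_1>0$ depends only on $U$, $\nu_0$ and $\lambda$. The probability that at least $m$ of the $2m$
odd-numbered cells of a given block are empty is at most $4^me^{-Km}$. Choose $C_0$ so that this is at
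most $n^{-3}$. With probability at least $1-n^{-2}$, every block $B$ then contains sample points
$x_1<\dots<x_m$ with $|x_i-x_j|\ge|i-j|\eta$.

The Lagrange polynomials $L_j$ of these points satisfy, on $B$,
\[
\sum_{j=1}^m|L_j|\le\sum_{j=1}^m\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(8m)^{m-1}}{(m-1)!}
\le(8e)^m=:\Lambda .
\]
Let $P$ be the Taylor polynomial of $u$ of degree $m-1$ at an endpoint of $B$, and let $|B|=4m\eta$. The
integral form of the remainder gives
$\sup_B|u-P|\le|B|^{m-1/2}\nrm{u^{(m)}}_{L^2(B)}/(m-1)!$. Interpolation of $P$ gives
$\sup_B|u|\le\Lambda\max_j|u(x_j)|+2\Lambda\sup_B|u-P|$. Therefore
\[
\nrm u_{L^2(B)}\le|B|^{1/2}\Lambda\max_j|u(x_j)|+2m(32e^2\eta)^m\nrm{u^{(m)}}_{L^2(B)} .
\]
Take the $\ell^2$ norm over the blocks and use~\eqref{eq:hermite}, noting that $m\le S$:
\[
2^{-1/2}\nrm u_2\le|B|^{1/2}\Lambda\Bigl(\sum_iu(X_i)^2\Bigr)^{1/2}+2m(32e^2/500)^m\nrm u_2 .
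\]
The last coefficient tends to zero. Since $2\log(8e)<6.2$, we have $|B|\Lambda^2=o(n^{4\beta/5})$.
\end{proof}

\subsection{Perturbations that the moments do not detect}\label{app:blind}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
We keep the notation of Appendix~\ref{app:sampling} and fix $\phi\in\mathcal D_\Omega$.

\emph{Step 1: reduction to the smooth density.} Let $X_1,\dots,X_N$ be independent with density $f_0$,
and let $\Mm$ be the vector of their first $S$ power sums. We shall show that, uniformly in
$\lambda n/2\le N\le n$,
\begin{equation}\label{eq:goal}
\E\Bigl(\E\Bigl[\sum_{i=1}^N\frac{\phi'}{f_0}(X_i)\Bigm|\Mm\Bigr]\Bigr)^2=o(n).
\end{equation}
This suffices, for the following reason. Write $f=\lambda f_0+(1-\lambda)f_1$, and let the label
$\iota_i\in\{0,1\}$ indicate that $\veps_i$ was drawn from $f_0$. Put
$Y=\sum_i\iota_i\phi'(\veps_i)/(\lambda f_0(\veps_i))$. Its conditional mean given all the errors is
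$\sqrt n\,Z_n(\phi'/f)$. Let $\mathcal G$ be generated by the labels, the errors with label zero, and the
first $S$ power sums of the errors with label one. Then $\Mm_S$ is $\mathcal G$-measurable, and
\eqref{eq:goal} gives
\[
nJ_{n,S}(\phi'/f)=\E\bigl(\E[Y\mid\Mm_S]\bigr)^2\le\E\bigl(\E[Y\mid\mathcal G]\bigr)^2
\le o(n)+Cn^2\,\Pp\Bigl(\sum_i\iota_i<\lambda n/2\Bigr)=o(n).
\]

\emph{Step 2: two Gram matrices.} Let $\bm u(x)\in\R^S$ list an orthonormal basis of $\mathcal V$ in
$L^2(\R,dx)$. The inequality $u(x)^2\le\nrm u_2\nrm{u'}_2$ and~\eqref{eq:hermite} give
$|\bm u|^2\le\Omega$ and $|\bm u'|^2\le\Omega^3$. Put
\[
\bm G=N\int\bm u\bm u\T f_0\,dx+(\log n)^2\Id,\qquad \bm k=\bm G^{-1/2}\bm u,
\]
\[
\bm H=\sum_i\bm k(X_i)\bm k(X_i)\T,\qquad \bm H_1=\sum_i\bm k'(X_i)\bm k'(X_i)\T .
\]
Then $|\bm k|^2+|\bm k'|^2\le C(\log n)^{-2}\le1$ for large $n$, and
$\E\bm H=\Id-(\log n)^2\bm G^{-1}\preceq\Id$.

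To bound $\E\bm H_1$, take $0\ne u\in\mathcal V$ and put $\gamma_j^2=\int(u^{(j)})^2f_0$. With
$C_U=\sup|U'|$, integration by parts gives
$\gamma_j^2\le\gamma_{j-1}\gamma_{j+1}+C_U\gamma_{j-1}\gamma_j$, that is,
\[
\gamma_{j+1}/\gamma_j\ge\gamma_j/\gamma_{j-1}-C_U .
\]
Let $l=\lceil\log n\rceil\le S$. If $\gamma_1/\gamma_0>C_Ul+e\Omega$, the first $l$ ratios all exceed
$e\Omega$. In that case $\gamma_1(e\Omega)^{l-1}\le\gamma_l\le C\Omega^l\nrm u_2$, so
$\gamma_1\le C\nrm u_2/n$. In either case $\gamma_1\le C\gamma_0\log n+C\nrm u_2/n$, and hence
\begin{equation}\label{eq:EH1}
\E\bm H_1\preceq C(\log n)^2\Id .
\end{equation}

We use this form of the matrix Bernstein inequality \citep{tropp}. If $\bm Y_i$ are independent positive
semidefinite $S\times S$ matrices with $\nrm{\bm Y_i}_{\mathrm{op}}\le R$ and
$\sum_i\E\bm Y_i\preceq\Id$, then
\[
\Pp\Bigl(\Bigl\lVert\sum_i(\bm Y_i-\E\bm Y_i)\Bigr\rVert_{\mathrm{op}}\ge\tfrac12\Bigr)
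\le2S\,e^{-1/(10R)} .
\]
It applies with $R=O((\log n)^{-2})$ to $\bm H$ and, by~\eqref{eq:EH1}, to $\bm H_1/(C\log^2n)$. Outside an
event whose probability is smaller than every power of $1/n$,
\begin{equation}\label{eq:conc}
\bm H\succeq\tfrac12\Id-(\log n)^2\bm G^{-1},\qquad \nrm{\bm H_1}_{\mathrm{op}}\le C(\log n)^2 .
\end{equation}
The inequality of Lemma~\ref{lem:sampling} reads $\bm G^{-1}\preceq n^{4\beta/5}\bm H$. Combining it
with~\eqref{eq:conc}, we get for large $n$
\begin{equation}\label{eq:good}
\Pp\bigl(\bm H\succ4n^{-\beta}\Id\bigr)\ge1-2n^{-2}.
\end{equation}

\emph{Step 3: a field that preserves the moments.} The function $h=\phi/f_0$ and its derivative are
bounded. Let $\bm h=(h(X_i))_{i\le N}$, and let $\bm K$ be the $N\times S$ matrix with rows
$\bm k(X_i)\T$, so that $\bm H=\bm K\T\bm K$. Put $\bm z=\bm K\T\bm h$ and, where $\bm H$ is invertible,
\[
\bm P=\bm K\bm H^{-1}\bm K\T,\qquad \bm w=\bm P\bm h=\bm K\bm H^{-1}\bm z .
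\]
For $u\in\mathcal V$, Plancherel's theorem, the spectral gap of $\phi$ and~\eqref{eq:hermite} give
\[
\Bigl|\int\phi u\,dx\Bigr|\le\nrm\phi_2(2\Omega)^{-S}\nrm{u^{(S)}}_2\le2^{-S}\nrm\phi_2\nrm u_2 .
\]
Thus $|\E\bm z|\le Cn2^{-S}$, which tends to zero because $S/\log n\to\infty$. The terms of $\bm z$ are
independent, so
\begin{equation}\label{eq:z}
\E|\bm z|^2\le|\E\bm z|^2+C\tr\E\bm H\le CS .
\end{equation}

Since $|\bm k'|\le1$, the least singular value $s_{\min}(\bm K)$ is a $1$-Lipschitz function of
$(X_1,\dots,X_N)$. Define the cutoff
\[
\tau=\min\bigl\{1,\ (n^{\beta/2}s_{\min}(\bm K)-1)_+\bigr\}.
\]
Then $|\nabla\tau|^2\le n^\beta$, and $\nrm{\bm H^{-1}}_{\mathrm{op}}\le n^\beta$ wherever $\tau>0$. On the
open set in~\eqref{eq:good} we have $\tau=1$. With $\bm W=\operatorname{diag}(W(X_i))$, put
\[
\bm v=\tau\,\bm W(\bm h-\bm w),\qquad
\bm y=\bm W\bm h-\bm v=\bm W\bigl[(1-\tau)\bm h+\tau\bm w\bigr].
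\]
For fixed $n$ these are bounded Lipschitz vector fields on $\R^N$. The vector $\bm h-\bm w$ is orthogonal
to $(u(X_i))_{i\le N}$ for every $u\in\mathcal V$. Hence $\sum_iv_iX_i^{k-1}=0$ for $1\le k\le S$, so the
derivative of $\Mm$ along $\bm v$ is zero.

For a bounded Lipschitz field $\bm y$, define its weighted divergence
$\delta(\bm y)=\sum_i[U'(X_i)y_i-\partial_iy_i]$. Integration by parts gives
$\E[\Phi\,\delta(\bm y)]=\E[\bm y\T\nabla\Phi]$ for smooth compactly supported $\Phi$. Two integrations by
parts give
\begin{equation}\label{eq:iso}
\E\,\delta(\bm y)^2=\E\sum_iU''(X_i)y_i^2+\E\sum_{i,j}\partial_iy_j\,\partial_jy_i
\le C\,\E|\bm y|^2+\E\nrm{\nabla\bm y}_F^2 ,
\end{equation}
first for smooth compactly supported fields and then by approximation. Take $\Phi=\Phi_0(\Mm)$ with
$\Phi_0$ smooth and compactly supported on $\R^S$. Then $\Phi$ has compact support because $S\ge2$, and
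$\bm v\T\nabla\Phi=0$. It follows that $\E[\delta(\bm v)\mid\Mm]=0$, or equivalently
\begin{equation}\label{eq:key}
\E[\delta(\bm W\bm h)\mid\Mm]=\E[\delta(\bm y)\mid\Mm].
\end{equation}

\emph{Step 4: the correction is small.} Let $\bm e_i$ be the coordinate vectors of $\R^N$.
Differentiation of $\bm w=\bm K\bm H^{-1}\bm K\T\bm h$ gives
\[
\partial_i\bm w=h'(X_i)\,\bm P\bm e_i
+\bigl(\bm k'(X_i)\T\bm H^{-1}\bm z\bigr)(\Id-\bm P)\bm e_i
+\bigl(h(X_i)-w_i\bigr)\bm K\bm H^{-1}\bm k'(X_i).
\]
Where $\tau>0$ we have $|\bm w|^2\le n^\beta|\bm z|^2$ and
$|\bm K\bm H^{-1}\bm k'|^2\le n^\beta|\bm k'|^2$. Summing the squares of the three terms over $i$, and
using $\tr\bm P=S$ and $|\bm k'|\le1$, we obtain there
\[
\nrm{\nabla\bm w}_F^2\le C\bigl[S+n^{2\beta}\nrm{\bm H_1}_{\mathrm{op}}|\bm z|^2
+n^\beta\tr\bm H_1+n^{2\beta}|\bm z|^2\bigr].
\]
Always $\nrm{\bm H_1}_{\mathrm{op}}|\bm z|^2\le Cn^3$, so the event on which~\eqref{eq:conc} fails is
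negligible. By \eqref{eq:EH1}, \eqref{eq:conc} and~\eqref{eq:z}, the right side has expectation at most
$Cn^{2\beta}S\log^2n$. The term with $\nabla\tau$ contributes
$|\nabla\tau|^2|\bm w|^2\le n^{2\beta}|\bm z|^2$.

The field $(1-\tau)\bm h$ and its gradient have squared norms at most $Cn^{1+\beta}$ and vanish on the
event in~\eqref{eq:good}. Finally, $|W|\le1$ and $|W'|\le1$ for large $n$. Therefore \eqref{eq:iso} gives
\[
\E\,\delta(\bm y)^2\le Cn^{2\beta}S\log^2n=o(n),
\]
where the last step uses \eqref{eq:ell} and~\eqref{eq:par}.

It remains to identify the left side of~\eqref{eq:key}. We have
$\delta(\bm W\bm h)=-\sum_i[(W\phi)'/f_0](X_i)$. The centered functions $(W\phi)'/f_0$ are uniformly
bounded and converge pointwise to the centered function $\phi'/f_0$. Replacing the former by the latter
changes the sum by $o(n)$ in mean square. Now \eqref{eq:goal} follows from~\eqref{eq:key}.
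\end{proof}

\subsection{The remaining scores are entire}\label{app:entire}

\begin{proof}[Proof of Lemma~\ref{lem:entire}]
Put $U_1(x)=U(x)-U(0)+\log(1+x^2)$, and define $x_k>0$ by $U_1(x_k)=k$. Krein's condition gives
$\sum_k1/x_k<\infty$. Choose $k_0$ with $e\sum_{k\ge k_0}1/x_k\le\Omega$, and set
\[
\chi(z)=\prod_{k\ge k_0}\frac{\sin(ez/x_k)}{ez/x_k}.
\]
This is the characteristic function of a sum of independent uniform variables, and that sum lies in
$[-\Omega,\Omega]$. Thus $\chi$ is entire, $|\chi(z)|\le e^{\Omega|z|}$, and all its zeros are real. For
real $x$, each factor with $x_k\le|x|$ has modulus at most $1/e$, and the others have modulus at most one.
Hence $|\chi(x)|\le Ce^{-U(x)}/(1+x^2)$.

For $\omega>3\Omega$ and real $\vartheta$, the Fourier transform of $\chi(x)\cos(\omega x+\vartheta)$
vanishes on $[-2\Omega,2\Omega]$. In particular this function has integral zero. Its primitive $\phi$ with
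$\phi(-\infty)=0$ therefore satisfies $|\phi(x)|\le\int_{|x|}^\infty|\chi|\le Ce^{-U(x)}$, and
$\phi\in\mathcal D_\Omega$.

Let $g\in\mathcal N_\Omega$. Then $g\chi$ is integrable, and $\int g\phi'=0$ for all these $\phi$. The
Fourier transform of $g\chi$ thus vanishes outside $[-3\Omega,3\Omega]$. By inversion, $g\chi$ agrees
almost everywhere with an entire function $E$ such that $|E(z)|\le Ce^{3\Omega|z|}$. The quotient $E/\chi$
can have only real poles, and it has none because $g$ is locally integrable. So $g$ is entire.

Let $T$ denote the Nevanlinna characteristic. Its standard properties \citep[Chap.~1]{hayman} give
\[
\log\max_{|z|=R}|g|\le3T(2R,g)\le3\bigl[T(2R,E)+T(2R,\chi)\bigr]+O(1)\le24\Omega R+O(1).\qedhere
\]
\end{proof}

\subsection{Efficiency of the feasible scheme}\label{app:feasible}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
In Steps 1--3 the $e_i$ are independent with density $f$. Step 4 passes to the residuals.

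For arrays indexed by $(i,s)$, put $\nrm u_*^2=(2n)^{-1}\sum_{i,s}u_{i,s}^2$. Identify a function with its
values at the points $e_i+s\sigma$, and let $\hat\Pi$ be the orthogonal projection on the polynomials of
degree at most $S$. The equations $\hat{\bm F}\bm\alpha=\hat{\bm b}$ are the normal equations for the
responses $s/\sigma$. Thus $\hat\psi=\hat\Pi(s/\sigma)$ and $\hat\kappa=\nrm{\hat\psi}_*^2$. Let $\bm\psi$
be the array with entries $\psi(e_i)$.

\emph{Step 1: the random error.} Let $\xi_i$ be independent random signs, independent of the $e_i$, and
put $z_i=e_i+\sigma\xi_i$. Then $\E[\xi_i/\sigma\mid z_i]=\psi_\sigma(z_i)$, where, with $0/0=0$,
\[
\psi_\sigma(z)=\frac{f(z-\sigma)-f(z+\sigma)}{\sigma\,[f(z-\sigma)+f(z+\sigma)]}.
\]
Given all the $z_i$, the variables $\zeta_i=\xi_i/\sigma-\psi_\sigma(z_i)$ are independent and centered,
with variances at most $\sigma^{-2}$. Let $nR^2$ be the squared length of the projection of $(\zeta_i)$ on
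the space $\{(q(z_i))_{i\le n}:\deg q\le S\}$. Then $\E R^2\le(S+1)/(n\sigma^2)$.

Write $\E_\xi$ for expectation over the signs alone. For every polynomial $q$ of degree at most $S$, two
applications of the Cauchy--Schwarz inequality give
\[
\bigl|\langle s/\sigma-\psi_\sigma,\,q\rangle_*\bigr|
=\Bigl|\E_\xi\,\frac1n\sum_i\zeta_iq(z_i)\Bigr|\le(\E_\xi R^2)^{1/2}\nrm q_* .
\]
Hence $\E\nrm{\hat\psi-\hat\Pi\psi_\sigma}_*^2\le(S+1)/(n\sigma^2)\to0$.

\emph{Step 2: the error of the difference quotient.} Let $v=\sqrt f$. Finite Fisher information means
that $v'\in L^2(\R,dx)$ and $-2v'=\psi v$ almost everywhere. We have
\[
v(x)\,\psi_\sigma(x+\sigma)=\frac{v(x)-v(x+2\sigma)}\sigma\cdot
\frac{v(x)\,[v(x)+v(x+2\sigma)]}{v(x)^2+v(x+2\sigma)^2}.
\]
The first factor converges to $\psi v$ in $L^2(\R,dx)$. The second is at most $3/2$ and tends to one
wherever $v>0$. The same argument applies at $x-\sigma$. Thus $\E\nrm{\psi_\sigma-\bm\psi}_*^2\to0$.

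\emph{Step 3: approximation by polynomials.} Let $g$ be bounded and Lipschitz, and put $a=a_n+1$. Let
$x_1,\dots,x_k$ be the points $e_i+s\sigma$ outside $[-a,a]$. With probability tending to one,
$k\le4a_n$. By Jackson's theorem there is a polynomial $q_0$ of degree at most $S/2$ with
$\sup_{[-a,a]}|q_0-g|=O(a/S)\to0$. Put
\[
q(x)=q_0(x)\prod_{j=1}^k\bigl(1-x^2/x_j^2\bigr).
\]
For large $n$ its degree is at most $S$. It vanishes at the outer points, and on $[-a,a]$ the product lies
between $(1-kx^2/a^2)_+$ and $1$. So $q$ is uniformly bounded at all $2n$ points. Since $k/a^2\to0$, it
converges to $g$ uniformly on compact sets. The distance in $\nrm\cdot_*$ between $q$ and the array with
entries $g(e_i)$ therefore tends to zero in probability.

Such functions $g$ are dense in $L^2$, so the law of large numbers gives
$\nrm{\hat\Pi\bm\psi-\bm\psi}_*\to0$ in probability. Together with Steps 1 and 2, this yields
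\begin{equation}\label{eq:cons}
\nrm{\hat\psi-\bm\psi}_*\to0\quad\text{and}\quad\hat\kappa\to I\qquad\text{in probability}.
\end{equation}

\emph{Step 4: the refinement.} A ball of radius $B/\sqrt n$ about $\bth_0$ contains a bounded number of
grid points. It is therefore enough to prove the theorem with $\tilde\bth$ replaced by any deterministic
sequence $\bth_n=\bth_0+O(n^{-1/2})$. Under Assumption~\ref{ass:signal}, the laws $\Pp_{\bth_n}$ and
$\Pp_{\bth_0}$ of the data are mutually contiguous \citep[Chap.~VI]{hajek}. Put
\[
\bm\Delta_n(\bth,g)=\frac1{\sqrt n}\sum_i\bm D_i(\bth)\,g\bigl(y_i-r_i(\bth)\bigr),\qquad
\bar\psi(x)=\tfrac12\bigl[\hat\psi(x+\sigma)+\hat\psi(x-\sigma)\bigr].
\]

Under $\Pp_{\bth_n}$ the residuals are independent with density $f$, so \eqref{eq:cons} holds. The function
$\bar\psi$ depends only on their order statistics. Given these, the residuals are a uniformly random
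permutation of fixed numbers. Since $\sum_i\bm D_i(\bth_n)=\bm0$, the conditional second moment of
$\bm\Delta_n(\bth_n,\bar\psi-\psi)$ is at most $C\nrm{\hat\psi-\bm\psi}_*^2$. Thus
$\bm\Delta_n(\bth_n,\bar\psi-\psi)\to\bm0$ and $\hat\kappa\to I$ in probability under $\Pp_{\bth_n}$, and by
contiguity under $\Pp_{\bth_0}$.

For smooth compactly supported $g$, Taylor's formula and $\E g'=\E g\psi$ give, under $\Pp_{\bth_0}$,
\[
\bm\Delta_n(\bth_n,g)=\bm\Delta_n(\bth_0,g)-\E[g\psi]\,\Vm\sqrt n\,(\bth_n-\bth_0)+o_p(1).
\]
By a diagonal argument this remains true along a sequence $g_n\to\psi$ in $L^2$. For
$\bth\in\{\bth_0,\bth_n\}$, the second moment of $\bm\Delta_n(\bth,\psi-g_n)$ under $\Pp_{\bth}$ is at most
$C\nrm{\psi-g_n}^2$. Using contiguity once more, we get
\[
\bm\Delta_n(\bth_n,\bar\psi)=\bm\Delta_n(\bth_0,\psi)-I\,\Vm\sqrt n\,(\bth_n-\bth_0)+o_p(1).
\]
Substitution in~\eqref{eq:step} gives the stated expansion. The $\bd_i$ are bounded, so the
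Lindeberg--Feller theorem gives the normal limit with covariance $(I\Vm)^{-1}$. Formula~\eqref{eq:cov} is
the Sherman--Morrison identity.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akhiezer(1965)]{akhiezer}
N.~I. Akhiezer. \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver and
Boyd, 1965.

\bibitem[Artstein et~al.(2004)]{artstein}
S.~Artstein, K.~Ball, F.~Barthe and A.~Naor. Solution of Shannon's problem on the monotonicity of
entropy. \emph{J. Amer. Math. Soc.}, 17:975--982, 2004.

\bibitem[Bally and Caramellino(2016)]{bally}
V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance.
\emph{Bernoulli}, 22:2442--2485, 2016.

\bibitem[Bickel(1982)]{bickel}
P.~J. Bickel. On adaptive estimation. \emph{Ann. Statist.}, 10:647--671, 1982.

\bibitem[Boas(1954)]{boas}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

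\bibitem[Bobkov et~al.(2014)]{bobkov}
S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Fisher information and convergence to stable laws.
\emph{Bernoulli}, 20:1620--1646, 2014.

\bibitem[Coppersmith and Rivlin(1992)]{coppersmith}
D.~Coppersmith and T.~J. Rivlin. The growth of polynomials bounded at equally spaced points.
\emph{SIAM J. Math. Anal.}, 23:970--983, 1992.

\bibitem[Cox(1985)]{cox}
D.~D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density
function. \emph{Ann. Inst. Statist. Math.}, 37:271--288, 1985.

\bibitem[Feuerverger and McDunnough(1981)]{feuerverger}
A.~Feuerverger and P.~McDunnough. On the efficiency of empirical characteristic function procedures.
\emph{J. Roy. Statist. Soc. B}, 43:20--27, 1981.

\bibitem[Fisher(1922)]{fisher}
R.~A. Fisher. On the mathematical foundations of theoretical statistics. \emph{Philos. Trans. Roy. Soc.
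A}, 222:309--368, 1922.

\bibitem[Gassiat and Stoltz(2024)]{gassiat}
E.~Gassiat and G.~Stoltz. The van Trees inequality in the spirit of H\'ajek and Le Cam.
\emph{Statist. Sci.}, 39:644--653, 2024.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{hajek}
J.~H\'ajek and Z.~\v{S}id\'ak. \emph{Theory of Rank Tests}. Academic Press, 1967.

\bibitem[Hayman(1964)]{hayman}
W.~K. Hayman. \emph{Meromorphic Functions}. Clarendon Press, 1964.

\bibitem[Ingham(1934)]{ingham}
A.~E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem[Johnson and Barron(2004)]{johnson}
O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem.
\emph{Probab. Theory Related Fields}, 129:391--409, 2004.

\bibitem[Kagan(1976)]{kagan}
A.~M. Kagan. Fisher information contained in a finite-dimensional linear space, and a correctly posed
version of the method of moments. \emph{Problems Inform. Transmission}, 12(2), 1976.

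\bibitem[Kovrijkine(2001)]{kovrijkine}
O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.},
129:3037--3047, 2001.

\bibitem[Kunchenko(2002)]{kunchenko}
Y.~P. Kunchenko. \emph{Polynomial Parameter Estimations of Close to Gaussian Random Variables}. Shaker,
2002.

\bibitem[Le~Cam and Yang(1988)]{lecam}
L.~Le~Cam and G.~L. Yang. On the preservation of local asymptotic normality under information loss.
\emph{Ann. Statist.}, 16:483--520, 1988.

\bibitem[Newey(1988)]{newey}
W.~K. Newey. Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics},
38:301--339, 1988.

\bibitem[Stone(1975)]{stone}
C.~J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.},
3:267--284, 1975.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.},
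12:389--434, 2012.

\bibitem[Vincent(2011)]{vincent}
P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Comput.},
23:1661--1674, 2011.

\bibitem[Zabolotnii(2026a)]{zab-rank}
S.~Zabolotnii. Rank-one variance inflation in polynomial estimation of signal parameters with a
sign-preserving fractional-power basis. arXiv:2610.05511, 2026.

\bibitem[Zabolotnii(2026b)]{zab-survey}
S.~Zabolotnii. From Volterra series to Kunchenko stochastic polynomials: half a century of non-Gaussian
estimation methodology. arXiv:2605.22354, 2026.

\bibitem[Zabolotnii(2026c)]{zab-ecf}
S.~Zabolotnii. Moment-free Kunchenko stochastic polynomials via empirical characteristic function.
arXiv:2606.16289, 2026.

\end{thebibliography}

\end{document}
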